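\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PR}{\mathsf{P}}
\newcommand{\I}[1]{\mathbb{I}_{\{#1\}}}
\newcommand{\defeq}{\triangleq}
\newcommand{\eps}{\varepsilon}
\newcommand{\Bs}{\mathcal B}
\newcommand{\Es}{\mathcal E}
\newcommand{\Fs}{\mathcal F}
\newcommand{\Gs}{\mathcal G}
\newcommand{\Ks}{\mathcal K}
\newcommand{\Ss}{\mathcal S}
\newcommand{\Us}{\mathcal U}
\newcommand{\Ys}{\mathcal Y}
\newcommand{\Leff}{\mathsf L}
\newcommand{\MW}{\textsf{MWUM}-$(\alpha,g)$}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cost}{cost}
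\DeclareMathOperator*{\argmax}{argmax}

\title{On the Packet Backlog of a Flow-controlled Network\\ in Heavy Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A congested data network holds its backlog either at the sources, as
unfinished flows, or in its buffers, as packets. Moallemi and Shah introduced
a model containing both, with Poisson flow arrivals, geometric flow sizes,
Poisson packet generation, fixed acyclic routes and monotone scheduling
constraints. They proved that $\alpha$-fair rate control combined with
back-pressure scheduling is positive recurrent at every strictly admissible
load.

We extend this theorem to steeper price functions, and we find the orders of
the mean stationary backlogs when the network is fixed and the load is a
fraction $1-\eps$ of a fixed critical load. The original policy holds
$\Theta(1/\eps)$ flows and $\Theta(1/\eps)$ packets. For each $\gamma>2$, a
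price function that does not depend on the load gives $\Theta(1/\eps)$ flows
and only $\Theta(\log^\gamma(1/\eps))$ packets. A price function tuned to
$\eps$ gives $\Theta(1/\eps)$ flows and $\Theta(\log(1/\eps))$ packets, and no
policy in this model has a total backlog or a packet backlog of smaller order.
These results hold for every $\alpha>0$ and any number of bottlenecks, and no
packet is dropped.

\medskip\noindent
\emph{Keywords:} flow-level model, packet-level model, congestion control,
back-pressure, heavy traffic, state space collapse.
\end{abstract}

\section{Introduction}

Unfinished work in a data network waits in one of two places. Data that has
not yet been sent waits at its source, as part of a \emph{flow}. Data that has
been sent waits in the buffers of the network, as \emph{packets}. When the
offered load is within $\eps$ of capacity, random arrivals force the total to
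be of order at least $1/\eps$. How the total is divided is a matter of control.
The division is important, because buffers are scarce and every buffered
packet adds to the delay of others.

Moallemi and Shah \cite{MS10} proposed a stochastic model in which flows and
packets evolve together, with no separation of time scales. In their policy,
\textsf{MWUM}-$\alpha$, a queue of length $q$ carries the price $q^\alpha$.
Flows react to the price at their ingress, and the scheduler applies
back-pressure to the same prices. Their stability theorem
\cite[Theorem~2]{MS10} says that the system is positive recurrent whenever the
load is strictly admissible. It gives no estimate of the stationary backlog,
and their performance guarantees concern the fluid model.

In this paper, we keep their model and the structure of their policy, and we
replace the price $q^\alpha$ by $g(q)^\alpha$ for a convex, log-concave
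function $g$. In the asymptotic statements below, the network is fixed and the
load is $(1-\eps)\rho^*$ for a fixed critical load $\rho^*$ lying below the
peak rate of the sources. Our contributions are the following:
\begin{enumerate}
\itemsep=0pt
\item We prove positive recurrence at every strictly admissible load whenever
  $g/g'\to\infty$. Under a quantitative form of this condition, we bound the
  mean stationary numbers of flows and of packets for small $\eps$, uniformly
  over $g$ (Theorem~\ref{thm:main}). The case $g(q)=q$ contains the stability
  theorem of \cite{MS10}.

\item We show that \textsf{MWUM}-$\alpha$ holds $\Theta(1/\eps)$ packets. For
  each $\gamma>2$ we give one function $g$, the same for all networks and
  loads, that reduces this to $\Theta(\log^\gamma(1/\eps))$. If $\eps$ is
  known, a linear $g$ reduces it to $\Theta(\log(1/\eps))$. In each case the
  number of flows is $\Theta(1/\eps)$ (Corollary~\ref{cor:orders}).

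\item We show that every policy, in any stationary regime, has total backlog
  $\Omega(1/\eps)$ and packet backlog $\Omega(\log(1/\eps))$
  (Theorem~\ref{thm:lower}). The tuned policy therefore attains both optimal
  orders at once.

\item With a single bottleneck, we show that small buffers are compatible with
  the optimal leading constant. The total backlog is within a factor
  $1+\beta(\alpha)$ of optimal as $\eps\to0$, where $\beta(\alpha)\to0$ as
  $\alpha\to0^+$ (Theorem~\ref{thm:single}).
\end{enumerate}

The usual Lyapunov argument does not give these bounds. When queues have
logarithmic length, one packet changes a price by a fraction much larger than
$\eps$, and the second-order terms in the drift exceed the gain from the spare
capacity. We first show that the prices rarely leave a neighborhood of a
polyhedral cone. We then build a Lyapunov function from the critical workloads
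alone. Near the cone, the fluctuations of the prices affect this function only
in slots that waste a critical resource, and such slots have frequency
$O(\eps)$.

Section~\ref{sec:lit} discusses earlier work. Sections~\ref{sec:model}
and~\ref{sec:policy} define the model and the policy.
Section~\ref{sec:stability} states the main results and proves stability.
Section~\ref{sec:critical} proves the lower bounds. Section~\ref{sec:cone}
shows that the cone is attractive, and Section~\ref{sec:upper} derives the
upper bounds. Section~\ref{sec:single} treats a single bottleneck, and
Section~\ref{sec:discussion} lists open questions.

\subsection{Literature Review}\label{sec:lit}

Back-pressure scheduling is due to Tassiulas and Ephremides \cite{TE92}.
Weights that grow faster than polynomials appear, for exogenous packet
arrivals, in the work of Shakkottai and Stolyar \cite{SS02} and of Eryilmaz,
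Srikant and Perkins \cite{ESP05}. The $\alpha$-fair utilities are those of Mo
and Walrand \cite{MW00}. Flow-level stability under them was proved by Bonald
and Massouli\'e \cite{BM01}, and without time-scale separation by Lin, Shroff
and Srikant \cite{LSS08}. Shah, Tsitsiklis and Zhong \cite{STZ10,STZ14} give
stationary bounds for packet-level and flow-level models separately.

The closest work treats flows and packets jointly. Besides stability, Moallemi
and Shah \cite{MS10} identify the invariant states of the critical fluid model,
and bound its cost in terms of a balance factor of the network. Ghaderi, Ji
and Srikant \cite{GJS12} prove stability for general bounded windows with
logarithmic scheduling weights. In their model each active flow keeps a packet
in the network, so the packet backlog is at least the number of flows. Shah
and Xie \cite{SX17} give a centralized policy for datacenter networks, with
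explicit delay bounds of order $1/\eps$ both at the sources and inside the
network. We know of no earlier proof of a packet backlog $o(1/\eps)$ in the
model of \cite{MS10}.

Small buffers have been studied mainly for a fixed population of sources.
Finite-buffer versions of back-pressure \cite{GLS07,LMS12} guarantee a loss
inversely proportional to the buffer size. Neely \cite{Neely06} obtains delay
$O(\log V)$ with utility loss $O(1/V)$ and proves this order optimal. Our
packet lower bound uses the same idea, that a short run of atypical slots
empties a short queue. Huang and Neely \cite{HN11} show that the backlog
concentrates exponentially around a Lagrange multiplier, assumed unique. They,
and Supittayapornpong and Neely \cite{SN15}, obtain polylogarithmic delay with
virtual backlogs and a small rate of packet drops. In our setting all data must
be delivered, the multipliers move with the flow counts and need not be unique,
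and the flow counts themselves must be bounded.

Our stationary estimates use the drift method of Eryilmaz and Srikant
\cite{ES12}; see \cite{HM19} for its use with several bottlenecks.
Theorem~\ref{thm:single} follows the pattern of the workload minimization
results in \cite{Stolyar04,ES12}. The function $V$ of Section~\ref{sec:upper}
is a regularized dual form of the lifting problem in \cite{KW04,SW12,MS10}. We
also use Hoffman's error bound \cite{Hoffman52}, an exponential estimate of
Hajek's type \cite{Hajek82}, and the proximity argument of
\cite{CGST86,HS90}.

\section{Network Model}\label{sec:model}

The model is that of \cite{MS10}. Throughout, $|\cdot|$ is the maximum norm,
and distances are measured in this norm.

\subsection{Network Structure}

There are finite sets $\Es$ of queues and $\Fs$ of flow types. We put
$R_{ee'}=1$ if packets leaving queue $e$ join queue $e'$, and $R_{ee'}=0$
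otherwise. Each row of $R$ has at most one nonzero entry, and a zero row means
that packets leave the network. Routes are acyclic, so
$\Xi\defeq(I-R^\top)^{-1}$ exists and is nonnegative. Type $f$ enters at queue
$\iota(f)$, and $\Gamma_{ef}\defeq\I{e=\iota(f)}$.

\subsection{Dynamics: Flow-Level}

Flows of the different types arrive as independent Poisson processes with
rates $\nu_f$. Let $N_f(t)$ count the active flows of type $f$. Together they
generate packets with a controlled Poisson intensity $X_f(t)\in[0,C]$, which
is zero when $N_f(t)=0$. Each packet joins queue $\iota(f)$, and independently
with probability $\mu_f\in(0,1)$ it ends the flow that sent it. The offered
load is $\rho_f\defeq\nu_f/\mu_f$. As in \cite{MS10}, we always assume
\begin{equation}\label{eq:standing}
0<\rho_f<C\quad(f\in\Fs),\qquad (\Xi\Gamma\rho)_e>0\quad(e\in\Es).
\end{equation}

\subsection{Dynamics: Packet-Level}

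At each integer time a schedule $\pi$ is chosen from a set
$\Ss\subset\{0,1\}^\Es$, and each scheduled nonempty queue forwards one packet.
The set $\Ss$ contains the unit vectors. It is also monotone, meaning that
removing a queue from a schedule leaves a schedule. We may therefore take
$\pi$ to list only the queues that actually transmit. At integer times, $Q(t)$
denotes the vector of queue lengths just before transmission.

A \emph{policy} is any non-anticipating, possibly randomized, rule for choosing
intensities and schedules. A \emph{stationary regime} is a version of the
system in which $(N(t),Q(t),\pi(t))_{t=0,1,\dots}$ is a stationary sequence.

\section{Control Policy}\label{sec:policy}

The policy \MW{} has two parameters, a scalar $\alpha>0$ and a function $g$.
The price of a queue of length $q$ is $g(q)^\alpha$.

\begin{definition}[\textbf{Price Function}]
A \textbf{price function} is a continuously differentiable convex function
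$g\colon\R_+\to\R_+$ with $g(0)=0$, $g'(0)\ge1$, and $\log g$ concave on
$(0,\infty)$. We write $h\defeq g^{-1}$, and call $b(s)\defeq s\,h'(s)$ the
\textbf{resolution} of $g$.
\end{definition}

Since $b(g(q))=g(q)/g'(q)$, the resolution measures how many packets are
needed to change a price by a constant factor. The definition implies that $h$
is concave and that
\begin{equation}\label{eq:b}
b(s)\text{ is non-decreasing},\qquad b(s)/s\text{ is non-increasing},\qquad
b(s)\le h(s)\le s .
\end{equation}
We use two families. The first is $g(q)=q/\theta$ with $0<\theta\le1$, for
which $h(s)=b(s)=\theta s$. The second is
\begin{equation}\label{eq:ggamma}
g_\gamma(q)\defeq\exp\big(\gamma(1+q)^{1/\gamma}-\gamma\big)-1,\qquad\gamma>1,
\end{equation}
for which
\[
h(s)=\Big(1+\frac{\log(1+s)}{\gamma}\Big)^{\gamma}-1,\qquad
b(s)=\frac{s}{1+s}\Big(1+\frac{\log(1+s)}{\gamma}\Big)^{\gamma-1}.
\]
Here $b$ increases and $b(s)/s$ decreases from $1$, so $g_\gamma$ is a price
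function.

\subsection{Control: Rate Allocation}

If $N_f>0$, the rate $X_f$ maximizes
$N_f^\alpha r^{1-\alpha}/(1-\alpha)-g(Q_{\iota(f)})^\alpha r$ over
$r\in[0,C]$, with $N_f\log r$ as the first term when $\alpha=1$. That is,
\begin{equation}\label{eq:rate}
X_f(t)=\min\Big\{C,\ \frac{N_f(t)}{g(Q_{\iota(f)}(t))}\Big\},
\end{equation}
where $0/0=0$ and $n/0=\infty$ for $n>0$.

\subsection{Control: Scheduling}

At each integer time the scheduler picks
\begin{equation}\label{eq:sched}
\pi(t)\in\argmax_{\pi\in\Ss}\ \pi^\top(I-R)\,g(Q(t))^\alpha ,
\end{equation}
with $g$ and the power applied to each component. An empty queue has
non-positive weight, so some maximizer serves no empty queue. We choose such a
maximizer by a fixed rule. For $g(q)=q$ and $\alpha\ne1$, this is the policy
\textsf{MWUM}-$\alpha$ of \cite{MS10}.

\section{System Stability and Backlog}\label{sec:stability}

\subsection{Formal Statement}

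\begin{definition}[\textbf{Admissibility, Heavy Traffic}]
The \textbf{effective load} is
$\Leff(\rho)\defeq\min\{t\ge0:\Xi\Gamma\rho\in t\conv\Ss\}$, and $\rho$ is
\textbf{strictly admissible} if $\Leff(\rho)<1$. In \textbf{heavy traffic} we
fix the network, $\mu$, $C$, $\alpha$, and a vector $\rho^*$ satisfying
\eqref{eq:standing} with $\Leff(\rho^*)=1$, and we take $\rho=(1-\eps)\rho^*$
with $0<\eps\le1/2$.
\end{definition}

We call the network, $\mu$, $C$, $\alpha$ and $\rho^*$ the \emph{fixed data}.
Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\alpha>0$, let $g$ be a price function, and consider the Markov chain
$(N(t),Q(t))_{t=0,1,\dots}$ under \MW.
\begin{enumerate}[(i)]
\item If $b(s)\to\infty$ as $s\to\infty$ and $\rho$ is strictly admissible,
  then the empty state is positive recurrent and is reached in finite mean
  time from every state. In particular, there is a unique stationary
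  distribution.
\item In heavy traffic, there are constants $A,K,\eps_0>0$, depending only on
  the fixed data, with the following property. If $\eps\le\eps_0$, $s_0\ge2$,
  and
  \begin{equation}\label{eq:res}
  b(s)\ge A\log s\qquad\text{for all }s\ge s_0,
  \end{equation}
  then in stationarity
  \[
  \E|N|\le K\,(s_0+1/\eps),\qquad \E|Q|\le K\,h(s_0+1/\eps).
  \]
\end{enumerate}
\end{theorem}

The next theorem limits what any policy can achieve, even one that knows the
load.

\begin{theorem}\label{thm:lower}
In heavy traffic, there are $c,\eps_0>0$, depending only on the fixed data,
such that for $\eps\le\eps_0$ every stationary regime of every policy satisfies
\[
\E|N|+\E|Q|\ge c/\eps,\qquad \E|Q|\ge c\log(1/\eps).
\]
\end{theorem}

\begin{corollary}\label{cor:orders}
Consider \MW{} in heavy traffic, in stationarity, as $\eps\to0$.
\begin{enumerate}[(i)]
\item If $g$ is fixed and $b(s)/\log s\to\infty$, then $\E|N|=\Theta(1/\eps)$
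  and $\E|Q|=\Theta(h(1/\eps))$. Thus $\E|Q|=\Theta(1/\eps)$ for $g(q)=q$, and
  $\E|Q|=\Theta(\log^\gamma(1/\eps))$ for $g=g_\gamma$ with $\gamma>2$.
\item If $g(q)=q/(\eps\log(1/\eps))$, then $\E|N|=\Theta(1/\eps)$ and
  $\E|Q|=\Theta(\log(1/\eps))$.
\end{enumerate}
\end{corollary}

By Theorem~\ref{thm:main}(i), the tuned policy remains stable at every strictly
admissible load if the value of $\eps$ used to tune it is wrong.

In the proofs, $c$ and $K$ denote positive constants that may change from line
to line. Unless we say otherwise, they depend only on the fixed data, and not
on $g$, $\eps$ or $s_0$. We write $\asymp$ for equality up to such constants.

\subsection{Weights and the Invariant Cone}

We describe a state $(n,q)$ by $x=(m,q)$, where $m_f\defeq n_f/\mu_f$ is the
expected number of unsent packets of type $f$. Define
\[
v_f\defeq n_f/\rho_f,\qquad v_e\defeq g(q_e),\qquad
z_i\defeq v_i^\alpha\quad(i\in\Fs\cup\Es).
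\]
Thus $x_i=H_i(v_i)$, where $H_f(v)\defeq(\rho_f/\mu_f)v$ and $H_e\defeq h$. We
split the \emph{weight vector} as $z=(y,p)$, with $y\in\R_+^\Fs$ and
$p\in\R_+^\Es$. The \emph{level} of $x$ is $s(x)\defeq|v|$. Note that
$|z|=s(x)^\alpha$ and $|x|\le Ks(x)$. The weight vector is the gradient in $x$
of the convex function
\[
\Phi(x)\defeq\sum_i\int_0^{v_i}t^\alpha H_i'(t)\,dt ,
\]
which for $g(q)=q$ is a multiple of the Lyapunov function of \cite{MS10}. By
\eqref{eq:b}, with $s=s(x)$,
\begin{equation}\label{eq:Phi}
c\,s^\alpha b(s)\le\Phi(x)\le Ks^{1+\alpha}.
\end{equation}

The vector $\lambda^*\defeq\Xi\Gamma\rho^*$ is strictly positive and lies on
the boundary of $\conv\Ss$. Put
\[
T(p)\defeq\max_{\pi\in\Ss}\,(\pi-\lambda^*)^\top(I-R)p\ \ge0,\qquad
\Ks\defeq\{k=(k_\Fs,k_\Es):\ k_\Fs=\Gamma^\top k_\Es,\ T(k_\Es)=0\}.
\]
The set $\Ks$ is a polyhedral cone. For $g(q)=q$ and $\eps=0$, the condition
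$z\in\Ks$ describes the invariant states found in \cite{MS10}. We write
$d(z)\defeq\dist(z,\Ks)$, and denote the fibers of $\Ks$ by
$P(\bar y)\defeq\{\kappa:(\bar y,\kappa)\in\Ks\}$. A fiber can contain more
than one point, as happens when one route crosses two bottlenecks and carries
all of their traffic.

\begin{lemma}\label{lem:cone}
\begin{enumerate}[(i)]
\item $\Ks\ne\{0\}$. Each $k\in\Ks$ satisfies $(I-R)k_\Es\ge0$, $k\ge0$, and
  $|k|\asymp|k_\Fs|\asymp|k_\Es|\asymp k_\Fs^\top\rho^*$.
\item $d(z)\le K\big(|y-\Gamma^\top p|+T(p)\big)$.
\item There is a constant $K_1$ such that each nonempty fiber is a polytope
  with $\dist(p,P(\bar y))\le K_1\big(d(z)+|y-\bar y|\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The map $k\mapsto\zeta\defeq(I-R)k_\Es$ is a linear bijection from $\Ks$ to the
normal cone of $\conv\Ss$ at $\lambda^*$, so $\Ks\neq\{0\}$. By monotonicity of
$\Ss$,
\[
T(k_\Es)=\max_{\pi\in\Ss}(\pi-\lambda^*)^\top\zeta^+ +(\lambda^*)^\top\zeta^-,
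\]
and both terms are nonnegative. Hence $\zeta\ge0$ and
$k_\Es=\Xi^\top\zeta\ge0$. Also
$k_\Fs^\top\rho^*=\zeta^\top\lambda^*\asymp|\zeta|\asymp|k_\Es|$, which gives
(i).

Hoffman's bound \cite{Hoffman52} says that the distance from a point to the
solution set of a feasible linear system is at most a constant times the
largest constraint violation, where the constant depends only on the
coefficient matrix. Applied to $\Ks$, it gives (ii). Applied to $P(\bar y)$, it
gives (iii), because $y-\Gamma^\top p$ and $T(p)$ are Lipschitz in $z$ and
vanish on $\Ks$. Fibers are bounded by (i).
\end{proof}

\subsection{Drift Over One Slot}

Consider a slot that starts in state $x$, uses schedule $\pi$, and ends in
state $x'=x+\Delta$. Primes mark quantities evaluated at $x'$, and
$\Delta F\defeq F(x')-F(x)$. We construct flow arrivals and packet generations
by thinning a Poisson process of rate $\sum_f\nu_f+C|\Fs|$. Let $J$ be one plus
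the number of its points in the slot. Then $J$ is independent of the past, each
exponential moment of $J$ is bounded by a constant, and the state stays within
$KJ$ of $x$ during the slot.

Let $a_f$ be the number of type $f$ packets generated in the slot, and put
$\xi\defeq\Delta m+a$. Then $\Delta q=\Gamma a-(I-R^\top)\pi$. Under any
policy, given the past and $\pi$, the mean of $\xi$ is $\rho$, and $a_f$ has
the same mean as $\int X_f(t)\,dt$. For $k\in\Ks$ the terms in $a$ cancel,
which gives
\begin{equation}\label{eq:lin}
k^\top\Delta=k_\Fs^\top(\xi-\rho^*)+u(k,\pi),\qquad
u(k,\pi)\defeq(\lambda^*-\pi)^\top(I-R)k_\Es\ \ge0 .
\end{equation}

\begin{lemma}\label{lem:drift}
Under \MW, suppose that $s(x)\le S$ and $b(S)\ge1$. Put
$\omega(S)\defeq b(S)^{-\min(1,\alpha)}$, and let $Z$ be the largest distance
of the weight vector from $z$ during the slot.
\begin{enumerate}[(i)]
\item $\E_x[JZ]\le K\omega(S)S^\alpha$. For each positive integer $j$,
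  $\E_x s(x')^j\le K_{(j)}S^j$ and $\E_x|\Delta\Phi|^j\le K_{(j)}S^{\alpha j}$,
  where $K_{(j)}$ may depend on $j$.
\item $\displaystyle \E_x\Delta\Phi\le\E_x[z'^\top\Delta]\le
  -c\,\frac{d(z)^2}{S^\alpha}-\eps\,p^\top\Gamma\rho^*+K\omega(S)S^\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $q_e\le h(S)$, convexity and log-concavity show that a change of at most
$r$ in $q_e$ changes $v_e$ by at most $g(h(S)+r)-S\le S(e^{r/b(S)}-1)$. Each
$v_f$ changes by at most $KJ\le KJS/b(S)$. So every $v_i$ changes by at most
$S(e^{KJ/b(S)}-1)$, and hence $Z\le K\omega(S)S^\alpha e^{KJ}$. Together with
$|\Delta\Phi|\le K(S^\alpha+Z)J$, this proves (i).

The first inequality in (ii) is convexity. By (i), we may replace $z'$ by $z$
in the second. Put $\psi\defeq y-\Gamma^\top p$. The rule \eqref{eq:sched}
gives
\begin{equation}\label{eq:zDelta}
\E_x[z^\top\Delta]=-\sum_f\E_x\int_0^1\psi_f\,(X_f(t)-\rho_f)\,dt
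-T(p)-\eps\,p^\top\Gamma\rho^* .
\end{equation}
By \eqref{eq:rate}, $X_f=\min\{C,\rho_f(y_f/p_{\iota(f)})^{1/\alpha}\}$ at
every instant. For $0\le r\le1$ we have
$r^{-1/\alpha}-1\ge1-r^{1/\alpha}\ge\min(1,1/\alpha)(1-r)$. Since $\rho_f$ is
bounded away from $0$ and $C$, it follows that
\[
\psi_f(t)\,(X_f(t)-\rho_f)\ge
\frac{c\,\psi_f(t)^2}{\max\{y_f(t),p_{\iota(f)}(t)\}} .
\]
Now $|\psi_f(t)-\psi_f|\le2Z$ and $|\psi_f|\le S^\alpha$. If
$Z\le|\psi_f|/4$, the right side is at least $c\psi_f^2/(8S^\alpha)$. Otherwise
it is nonnegative, and $\psi_f^2/S^\alpha\le4Z$. In both cases
\[
\psi_f\,(X_f(t)-\rho_f)\ge c\,\psi_f^2/S^\alpha-KZ .
\]
Finally, Lemma~\ref{lem:cone}(ii) and $T(p)\le KS^\alpha$ give
$d(z)^2\le K(|\psi|^2+S^\alpha T(p))$. Substituting these bounds in
\eqref{eq:zDelta} proves (ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(i)}

Fix a strictly admissible $\rho$, and put $\rho^*=\rho/\Leff(\rho)$ and
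$\eps=1-\Leff(\rho)$. The conditions $\eps\le1/2$ and $\rho_f^*<C$ were used
above only to keep $\rho_f$ away from $0$ and $C$. Both lemmas therefore apply,
with constants that depend on $\rho$.

Take $S=s(x)$. By Lemma~\ref{lem:cone}(i),
$p^\top\Gamma\rho^*\ge(cS^\alpha-Kd(z))^+$. Lemma~\ref{lem:drift}(ii) then
gives
\[
\E_x\Delta\Phi\le-\big(c\eps-K\omega(S)\big)S^\alpha
\]
for large $S$. Since $\omega(S)\to0$, the drift is at most $-1$ outside a
finite set. It is finite everywhere by Lemma~\ref{lem:drift}(i).

The empty state is accessible from every state. Indeed, with positive
probability each active flow ends with its next packet in the first slot, and
no flow arrives for a long time. While $q\ne0$, the last nonempty queue on some
route has positive weight in \eqref{eq:sched}, so a packet advances in every
slot. Foster's criterion \cite[Chapter~11]{MT09} completes the proof. \qed

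\section{Critical Loading}\label{sec:critical}

From now on we work in heavy traffic. We will often use the following fact: if
$(F_t)$ is stationary and $F_1-F_0$ is integrable, then $\E[F_1-F_0]=0$. It
follows by truncating $F$ and using dominated convergence.

\subsection{Workload and Waste}

Let $k^\circ$ be the sum of a finite set of nonzero generators of $\Ks$, scaled
so that $(k^\circ_\Fs)^\top\rho^*=1$.

\begin{definition}[\textbf{Workload, Waste}]
The \textbf{workload} of a state is $\ell(x)\defeq(k^\circ)^\top x$. The
\textbf{waste} of a slot is $w\defeq u(k^\circ,\pi)=1-\pi^\top(I-R)k^\circ_\Es$.
\end{definition}

The waste takes finitely many values, all in $[0,1]$, and equals $1$ when
$\pi=0$. By \eqref{eq:lin}, the conditional mean of $\Delta\ell$ is $w-\eps$.
Hence
\begin{equation}\label{eq:Ew}
\E w=\eps\qquad\text{in every stationary regime.}
\end{equation}
The generators of $\Ks$ are nonnegative, so $K|k|k^\circ-k\in\Ks$ for all
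$k\in\Ks$. This has two consequences. First,
\begin{equation}\label{eq:dom}
k^\top x\le K|k|\,\ell(x)\qquad(k\in\Ks,\ x\ge0).
\end{equation}
Second, $w=0$ implies $u(k,\pi)=0$ for all $k\in\Ks$. Under \eqref{eq:sched} we
also have $u(k,\pi)=(\lambda^*-\pi)^\top(I-R)(k_\Es-p)-T(p)\le K|k-z|$. Since
nonzero values of $w$ are bounded below, under \MW
\begin{equation}\label{eq:waste}
u(k,\pi)\le K\,|k-z|\,w\qquad(k\in\Ks).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}

We first show that every stationary regime satisfies
\begin{equation}\label{eq:small}
\PR(\ell\le r)\le K\eps r\qquad(r\ge1).
\end{equation}
The convex function $\varphi(t)\defeq((2r-t)^+)^2$ satisfies
\[
\varphi(\ell')-\varphi(\ell)\ge\varphi'(\ell)\Delta\ell
+\I{\ell\le r,\ \Delta\ell\ge1},\qquad -4r\le\varphi'(\ell)\le0 .
\]
Choose $f$ with $k^\circ_f>0$. Given the past and $\pi$, with probability at
least $c$ no packet is generated in the slot and at least $2\mu_f/k^\circ_f$
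flows of type $f$ arrive. On that event $\Delta\ell\ge1$. Taking expectations
gives $0\ge-4r\,\E w+c\,\PR(\ell\le r)$, and \eqref{eq:Ew} yields
\eqref{eq:small}. For small $\eps$ it follows that
\begin{equation}\label{eq:half}
\PR(\ell>c/\eps)\ge1/2 .
\end{equation}
Since $\ell\le K(|N|+|Q|)$, the first bound follows.

For the second bound, let $j\ge0$ be an integer and put $L=|\Es|^2j+1$. If
$|Q(0)|\le j$, the packets present can make at most $L-1$ transmissions in
total. With conditional probability at least $e^{-C|\Fs|L}$, no packet is
generated in the next $L$ slots. One of those slots then has $\pi=0$, and so
$w=1$. By \eqref{eq:Ew},
\[
\PR(|Q|\le j)\le\eps Le^{C|\Fs|L}.
\]
For $j=\lfloor c\log(1/\eps)\rfloor$, with $c$ and $\eps$ small, the right side
is at most $1/2$. Thus $\E|Q|\ge(j+1)/2$. \qed

\section{Invariant Cone: Attractiveness}\label{sec:cone}

In this section we show that under \MW{} the weights are rarely far from $\Ks$.
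Given $s_0\ge2$ and $\eta\in(0,1)$, define
\[
\sigma(x)\defeq\max\{s(x),s_0\},\qquad
\Bs\defeq\{x:\ d(z)>\eta\,\sigma(x)^\alpha\}.
\]

\begin{proposition}\label{prop:collapse}
For each $\eta\in(0,1)$ there are $\eps_\eta,A_\eta>0$, depending only on
$\eta$ and the fixed data, with the following property. If $\eps\le\eps_\eta$
and \eqref{eq:res} holds with $A=A_\eta$, then in stationarity
$\E[\sigma;\Bs]\le1/s_0$.
\end{proposition}

At level $S$, the natural time scale is $S$ for the flow weights and $b(S)$ for
the prices. We therefore follow each excursion from $\Ks$ with two functions.
One keeps the flow weights near their starting values. The other keeps the
prices near the corresponding fiber.

\subsection{Divergences}

Fix $M\ge3$ such that $|k|\le M-2$ whenever $k\in\Ks$ and $|k_\Fs|\le2$. Given
a scale $S$, write $\hat z=(\hat y,\hat p)\defeq z/S^\alpha$. For
$\kappa\in[0,M-2]$, define
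\[
D_i(x_i,\kappa)\defeq\int_{H_i(S\kappa^{1/\alpha})}^{x_i}
\Big(\min\big\{(H_i^{-1}(r)/S)^\alpha,\,M\big\}-\kappa\Big)\,dr\ \ge0 .
\]
This is a convex function of $x_i$ that vanishes when $\hat z_i=\kappa$. Put
$b_f\defeq S$ for $f\in\Fs$, and $b_e\defeq b(S)$ for $e\in\Es$.

\begin{lemma}\label{lem:div}
The following hold uniformly in $S$, $g$ and $\kappa$.
\begin{enumerate}[(i)]
\item $D_i$ is $M$-Lipschitz in $x_i$. If $\hat z_i\le M$, then
  $D_i(x_i',\kappa)-D_i(x_i,\kappa)\le(\hat z_i'-\kappa)\Delta_i$.
\item For each $\delta\in(0,1]$ there is $c_\delta>0$ such that
  $|\hat z_i-\kappa|\ge\delta$ implies $D_i\ge c_\delta b_i$.
\item If $\hat z_i\le M$, then $D_i\le KS|\hat z_i-\kappa|$. If in addition
  $\kappa\le2\hat z_i$, then $D_i\le Kb_i|\hat z_i-\kappa|$.
\end{enumerate}
\end{lemma}

\begin{proof}
The integrand is non-decreasing and at most $M$ in absolute value, which gives
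(i). When $\hat z_i\le M$, the integrand is at most $|\hat z_i-\kappa|$ in
absolute value, on an interval of length at most $KS$. This is the first bound
in (iii).

For $\hat z_i\le M$, substitute $r=H_i(v)$ with $v=St^{1/\alpha}$ to get
\[
D_i=\frac1\alpha\int_\kappa^{\hat z_i}\frac{t-\kappa}{t}\;vH_i'(v)\,dt .
\]
By \eqref{eq:b}, $c\,t^{1/\alpha}b_i\le vH_i'(v)\le Kb_i$ for $t\le M$. If
$\kappa\le2\hat z_i$, then $|t-\kappa|\le t$ over the range of integration,
which gives the second bound in (iii). For (ii), convexity lets us assume that
$|\hat z_i-\kappa|=\delta$. On the middle third of the range, both $t$ and
$|t-\kappa|$ lie in $[\delta/3,M]$, and the claim follows.
\end{proof}

The condition $\kappa\le2\hat z_i$ matters for steep price functions, because
filling an empty queue can take much longer than $b(S)$. The next lemma shows
that the condition can be met near any fixed fiber.

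\begin{lemma}\label{lem:poly}
Let $P\subset\R_+^\Es$ be a polytope and let $\delta'>0$. There is $\delta>0$
such that, whenever $p\ge0$ and $\dist(p,P)\le\delta$, some $\kappa\in P$
satisfies $|\kappa-p|\le\delta'$ and $\kappa\le2p$.
\end{lemma}

\begin{proof}
Write a point $\tilde\kappa\in P$ nearest to $p$ as a convex combination of the
$n$ vertices of $P$. Delete the coefficients smaller than $\sqrt\delta$ and
renormalize, to obtain $\kappa\in P$. With constants depending on $P$, we have
$|\kappa-\tilde\kappa|\le K\sqrt\delta$ and
$(1-n\sqrt\delta)\kappa\le\tilde\kappa$, and each positive coordinate of
$\kappa$ is at least $c\sqrt\delta$. For such a coordinate,
$p_e\ge(1-n\sqrt\delta)\kappa_e-\delta\ge\kappa_e/2$ when $\delta$ is small.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:collapse}}

All scales in this proof satisfy $S\ge s_0\ge2$. Thus $b(S)\ge A_\eta\log2$,
and we can make $\omega(S)$ as small as we wish by taking $A_\eta$ large.

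\medskip\noindent
\emph{Step 1: two test functions.} Suppose that $|\hat z|\le M$, $k\in\Ks$ and
$|k|\le M$. Lemma~\ref{lem:drift} at scale $M^{1/\alpha}S$, together with
\eqref{eq:lin}, gives
\begin{equation}\label{eq:star}
\E_x[(\hat z'-k)^\top\Delta]\le-c\,d(\hat z)^2+K(\eps+\omega(S)).
\end{equation}
Choose $c_0\in(0,1/4]$ with $|k_\Fs|\ge4c_0|k|$ on $\Ks$, and put
$\eta_1\defeq c_0\eta$. Let $\Ys\defeq\{k_\Fs:k\in\Ks,\ |k_\Fs|\le2\}$, a
compact set. For $\bar y\in\Ys$, define
\[
G_{\bar y}(x)\defeq\min_{\kappa\in P(\bar y)}\sum_{e\in\Es}D_e(q_e,\kappa_e).
\]
By Lemma~\ref{lem:div}(ii), there is $a_1>0$ such that
\begin{equation}\label{eq:Gbig}
\dist(\hat p,P(\bar y))\ge\eta_1\ \Longrightarrow\ G_{\bar y}\ge2a_1b(S).
\end{equation}
By Lemmas~\ref{lem:div}(iii) and~\ref{lem:poly}, there is
$\delta_{\bar y}\in(0,\eta_1)$ such that
\begin{equation}\label{eq:Gsmall}
\dist(\hat p,P(\bar y))\le\delta_{\bar y}\ \Longrightarrow\
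G_{\bar y}\le a_1b(S).
\end{equation}

Let $|\hat z|\le M$, and let $\kappa$ attain the minimum at $x$. By
Lemma~\ref{lem:div}(i), with $k=(\bar y,\kappa)$,
\[
\Delta G_{\bar y}\le(\hat z'-k)^\top\Delta-(\hat y'-\bar y)^\top\Delta m .
\]
By \eqref{eq:star} and Lemma~\ref{lem:drift}(i), the mean of the right side is
at most $-c\,d(\hat z)^2+K(|\hat y-\bar y|+\eps+\omega(S))$. If
$G_{\bar y}>a_1b(S)$, then \eqref{eq:Gsmall} and Lemma~\ref{lem:cone}(iii) give
$d(\hat z)\ge\delta_{\bar y}/K_1-|\hat y-\bar y|$. We can therefore choose
$c_{\bar y}>0$ and $r_{\bar y}\in(0,\eta_1)$, with
$2K_1r_{\bar y}\le\delta_{\bar y}$, so that
\begin{equation}\label{eq:Gdrift}
\E_x\Delta G_{\bar y}\le-c_{\bar y}+K(\eps+\omega(S))
\quad\text{if }|\hat z|\le M,\ |\hat y-\bar y|\le r_{\bar y},\
G_{\bar y}>a_1b(S).
\end{equation}
Cover $\Ys$ by finitely many open balls with centers $\bar y\in\Ys_0\subset\Ys$
and radii $r_{\bar y}/2$. Let $r$ be the smallest of these radii.

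For $k\in\Ks$ with $|k_\Fs|\le2$, define $F_k(x)\defeq\sum_iD_i(x_i,k_i)$,
summing over flows and queues. By Lemma~\ref{lem:div}, there are $a_2>0$ and
$\eta_2\in(0,r)$ such that
\begin{equation}\label{eq:F}
|\hat y-k_\Fs|\ge r\ \Longrightarrow\ F_k\ge2a_2S,\qquad
|\hat z-k|\le\eta_2\ \Longrightarrow\ F_k\le a_2S .
\end{equation}
These choices depend only on $\eta$ and the fixed data. For the rest of this
proof, $c$ and $K$ may depend on $\eta$. Define
\[
\Gs\defeq\{x:\ d(z)\le\eta_2\,\sigma(x)^\alpha\},\qquad
\tau\defeq\min\{t\ge1:\ x(t)\in\Gs\}.
\]

\medskip\noindent
\emph{Step 2: the cost of returning to $\Gs$.} Let $x\notin\Gs$ and
$\sigma=\sigma(x)$. Then $s(x)^\alpha\ge d(z)>\eta_2\sigma^\alpha$, so
$\Phi\ge c\sigma^\alpha b(\sigma)$ by \eqref{eq:b} and \eqref{eq:Phi}. For
large $A_\eta$, Lemma~\ref{lem:drift}(ii) gives
$\E_x\Delta\Phi\le-c\sigma^\alpha$. Put $j\defeq\lceil1/\alpha\rceil$. The
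binomial formula and Lemma~\ref{lem:drift}(i) give, again for large $A_\eta$,
\[
\E_x\Delta(\Phi^j)\le-\big(c-K/b(\sigma)\big)\Phi^{j-1}\sigma^\alpha
\le-c\,\sigma^{\alpha j}\le-c\,\sigma .
\]
Let $n\defeq\lceil j(1+\alpha)\rceil$. Summing this inequality up to time
$\tau$ and using \eqref{eq:Phi}, we get
\begin{equation}\label{eq:return}
\E_x\sum_{t<\tau}\sigma(x(t))\le K\Phi(x)^j\le K\sigma(x)^n\qquad(x\notin\Gs).
\end{equation}
For $x\in\Gs$, conditioning on the first slot and using
Lemma~\ref{lem:drift}(i) gives $\E_x\tau\le K\sigma(x)^n$.

\medskip\noindent
\emph{Step 3: one excursion.} Fix $x(0)=x\in\Gs$, and take the scale
$S\defeq\sigma(x)$. Let $k\in\Ks$ be nearest to $\hat z(0)$, so that
$|\hat z(0)-k|\le\eta_2$ and $|k|\le2$. Choose $\bar y\in\Ys_0$ with
$|k_\Fs-\bar y|<r_{\bar y}/2$. Let $\Us$ be the set of states with
\[
|\hat y-k_\Fs|<r\qquad\text{and}\qquad\dist(\hat p,P(\bar y))<\eta_1 ,
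\]
and let $\tau_1$ be the first integer time outside $\Us$. By
Lemma~\ref{lem:cone}(iii),
$\dist(\hat p(0),P(\bar y))\le2K_1r_{\bar y}\le\delta_{\bar y}$. So
$x(0)\in\Us$, and initially $F_k\le a_2S$ and $G_{\bar y}\le a_1b(S)$.

On $\Us$ we have $|\hat z|\le M$, $|\hat y-\bar y|\le r_{\bar y}$ and
$d(\hat z)\le\eta_1$. We also have $\sigma^\alpha\ge c_0S^\alpha$ on $\Us$.
This is clear if $S=s_0$. Otherwise $|\hat z(0)|=1$, so $|k|\ge1/2$ and
$|\hat y|\ge2c_0-r\ge c_0$. It follows that $\Us$ is disjoint from $\Bs$, and
that $d(\hat z)\ge c_0\eta_2$ on $\Us\setminus\Gs$.

Take $\eps_\eta$ small and $A_\eta$ large. By Lemma~\ref{lem:div}(i) and
\eqref{eq:star}, $F_k$ has drift at most $-c$ on $\Us\setminus\Gs$. By
\eqref{eq:Gdrift}, $G_{\bar y}$ has drift at most $-c$ at states of $\Us$ where
it exceeds $a_1b(S)$. Both functions have increments at most $KJ$ in absolute
value. Lemma~\ref{lem:hajek} in the appendix therefore applies to both, with
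stopping time $\min\{\tau,\tau_1\}$ and thresholds $a_2S$ and $a_1b(S)$. At
time $\tau_1$, one of the two functions is at least twice its threshold, by
\eqref{eq:Gbig} and \eqref{eq:F}. Since $S\ge b(S)$,
\begin{equation}\label{eq:exit}
\PR_x(\tau_1<\tau)\le KS^ne^{-cb(S)} .
\end{equation}
States in $\Us$ have level at most $M^{1/\alpha}S$, so
Lemma~\ref{lem:drift}(i) gives
\begin{equation}\label{eq:over}
\E_x\big[\sigma(x(\tau_1))^{2n};\tau_1<\tau\big]
\le\E_x\sum_{t<\min\{\tau,\tau_1\}}\sigma(x(t+1))^{2n}\le KS^{3n}.
\end{equation}

\medskip\noindent
\emph{Step 4: stationarity.} The excursion cannot visit $\Bs$ before time
$\tau_1$, and $x(\tau_1)\notin\Gs$ when $\tau_1<\tau$. Apply \eqref{eq:return}
at time $\tau_1$, and then the Cauchy--Schwarz inequality with \eqref{eq:exit}
and \eqref{eq:over}. This gives
\[
\E_x\sum_{t<\tau}\sigma(x(t))\,\I{x(t)\in\Bs}
\le KS^{2n}e^{-cb(S)}\le KS^{2n-cA_\eta}.
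\]
The constants do not depend on $A_\eta$ once it is large. Since
$S\ge s_0\ge2$, a further increase of $A_\eta$ makes the right side at most
$1/s_0$, for every $x\in\Gs$.

The chain is positive recurrent by Theorem~\ref{thm:main}(i), and $\Gs$
contains the empty state. Its stationary law $\varpi$ therefore satisfies the
cycle formula
$\E\varphi=\sum_{x\in\Gs}\varpi(x)\,\E_x\sum_{t<\tau}\varphi(x(t))$ for all
$\varphi\ge0$ \cite[Chapter~10]{MT09}. Take
$\varphi(x)=\sigma(x)\I{x\in\Bs}$. \qed

\section{Stationary Backlog}\label{sec:upper}

We now construct a Lyapunov function whose drift near $\Ks$ is at most
$-c\eps$ as soon as the level exceeds a constant multiple of $s_0+1/\eps$.

\subsection{An Optimization Problem}

For $\delta\in(0,1]$, define
\[
\Psi(k)\defeq\sum_i\int_0^{k_i}H_i(t^{1/\alpha})\,dt
+\delta\|k_\Fs\|_2^{1+1/\alpha},\qquad
V(x)\defeq\max_{k\in\Ks}\ \big(k^\top x-\Psi(k)\big).
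\]
The function $\Psi$ is strictly convex, and $\Psi(k)\asymp|k|^{1+1/\alpha}$ on
$\Ks$ by \eqref{eq:b} and Lemma~\ref{lem:cone}(i). So there is a unique
maximizer $k(x)$, and it satisfies
\begin{equation}\label{eq:foc}
\big(\nabla\Psi(k(x))-x\big)^\top(\tilde k-k(x))\ge0\qquad(\tilde k\in\Ks).
\end{equation}
Put $W\defeq V^{1/(1+\alpha)}$. In the next two lemmas, the constants do not
depend on $\delta$ or $\eta$.

\begin{lemma}\label{lem:V}
\begin{enumerate}[(i)]
\item $W\asymp\ell$, $|k(x)|\le K\ell(x)^\alpha$, and $W$ is $K$-Lipschitz.
\item For each $\eta\in(0,1)$ there is $\delta\in(0,1]$, depending only on
  $\eta$ and the fixed data, such that
  $|k(x)-z|\le K\big(\eta\,s(x)^\alpha+d(z)\big)$ for all $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:dom}, the objective is at most $K|k|\ell-c|k|^{1+1/\alpha}$. Since
$V\ge0$, this gives $|k(x)|\le K\ell^\alpha$ and $V\le K\ell^{1+\alpha}$.
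Testing multiples of $k^\circ$ gives $V\ge c\ell^{1+\alpha}$. For any two
states with $W'\ge W$,
\[
W'^\alpha(W'-W)\le V'-V\le k(x')^\top(x'-x)\le KW'^\alpha|x'-x| .
\]
This proves (i).

For (ii), write $k=k(x)$, $s=s(x)$ and $\phi=\nabla\Psi(k)-x$. By (i),
$|k|\le Ks^\alpha$. For a queue,
$\phi_e=h(k_e^{1/\alpha})-h(p_e^{1/\alpha})$ has the sign of $k_e-p_e$. For a
flow type, $\phi_f$ differs from
$(\rho_f/\mu_f)(k_f^{1/\alpha}-y_f^{1/\alpha})$ by at most $K\delta s$. If
$|k_f-y_f|>\eta s^\alpha$, the latter expression is at least
$c\eta^{\max(1,1/\alpha)}s$ in absolute value. So, for small $\delta$, $\phi_f$
then has the sign of $k_f-y_f$. Now apply Lemma~\ref{lem:prox} in the appendix,
using \eqref{eq:foc} and $r=\eta s^\alpha$.
\end{proof}

\begin{lemma}\label{lem:W}
There are constants $\eta_0,c_2,K_2>0$ with the following property. Let
$\eta\le\eta_0$, and take $\delta$ from Lemma~\ref{lem:V}(ii). If $s=s(x)$
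satisfies $b(s)\ge1$ and $d(z)\le\eta s^\alpha$, then $\ell(x)\asymp s$ and
\[
\E_x\Delta W\le-c_2\eps+K_2\big(\eta+\omega(s)\big)w+\frac{K_2}{\delta s}.
\]
\end{lemma}

\begin{proof}
Write $k=k(x)$ and $k'=k(x')$. For small $\eta_0$, Lemma~\ref{lem:V}(ii) gives
$|k|\ge s^\alpha/2$. Then Lemma~\ref{lem:V}(i) gives $W\asymp\ell\asymp s$. By
\eqref{eq:foc} with $\tilde k=k'$,
\[
\Delta V\le k'^\top\Delta-\big[\Psi(k')-\Psi(k)-\nabla\Psi(k)^\top(k'-k)\big].
\]
The separable part of $\Psi$ is convex, and the Hessian of
$\|\cdot\|_2^{1+1/\alpha}$ is at least $c\|\cdot\|_2^{1/\alpha-1}I$.
Integrating along the segment from $k$ to $k'$ shows that the bracket is at
least $c\,\delta B^{1/\alpha-1}|k'_\Fs-k_\Fs|^2$, where
$B\defeq|k_\Fs|+|k'_\Fs|$. Thus, by \eqref{eq:lin} and \eqref{eq:waste},
\begin{align*}
\Delta V&\le k_\Fs^\top(\xi-\rho^*)+KJ|k'_\Fs-k_\Fs|
-c\,\delta B^{1/\alpha-1}|k'_\Fs-k_\Fs|^2+u(k',\pi)\\
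&\le k_\Fs^\top(\xi-\rho^*)+K\delta^{-1}B^{1-1/\alpha}J^2+K|k'-z|\,w .
\end{align*}
The first term has mean $-\eps k_\Fs^\top\rho^*\le-c\eps s^\alpha$. For the
second, $s\ge1$ and $cs^\alpha\le B\le K(sJ)^\alpha$, so its mean is at most
$K\delta^{-1}s^{\alpha-1}$. For the third, Lemma~\ref{lem:V}(ii) at $x'$ gives
$|k'-z|\le K(\eta s^\alpha+|z'-z|)$. By Lemma~\ref{lem:drift}(i), this has mean
at most $K(\eta+\omega(s))s^\alpha$, while $w$ is determined by $x$. Finally,
concavity gives $\Delta W\le\Delta V/((1+\alpha)W^\alpha)$, and $W\asymp s$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(ii)}

We remove the waste term in Lemma~\ref{lem:W} by subtracting a small multiple
of the workload. Choose a constant $\vartheta\in(0,c_2/2]$ so small that
\[
U\defeq W-\vartheta\ell\asymp\ell .
\]
Next choose $\eta\le\eta_0$ with $2K_2\eta\le\vartheta$, and take the
corresponding $\delta$. Put $\eps_0=\eps_\eta$, and take $A\ge A_\eta$ so large
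that \eqref{eq:res} forces $\omega(s_0)\le\eta$. All of these choices depend
only on the fixed data.

Suppose that $x\notin\Bs$ and $s=s(x)\ge s_0$. Since $\E_x\Delta\ell=w-\eps$,
Lemma~\ref{lem:W} gives $U\asymp s$ and
\[
\E_x\Delta U\le-\frac{c_2\eps}{2}+\frac{K_2}{\delta s}.
\]
In every state, $U\le Ks(x)$ and $|\Delta U|\le KJ$. Hence there is
$U_0\le K(s_0+1/\eps)$ such that $\E_x\Delta U\le-c_2\eps/4$ whenever
$x\notin\Bs$ and $U>U_0$.

For $n\ge1$, let $\chi$ be a function with derivative
$\chi'(t)=\min\{(t-U_0)^+,n\}$. Then $\chi$ is Lipschitz, and
$\Delta\chi(U)\le\chi'(U)\Delta U+(\Delta U)^2/2$. In stationarity,
\[
0=\E\Delta\chi(U)\le-\frac{c_2\eps}{4}\,\E[\chi'(U);\Bs^c]
+K\,\E[\sigma;\Bs]+K .
\]
By Proposition~\ref{prop:collapse}, $\E[\sigma;\Bs]\le1$. Letting $n\to\infty$
gives $\E[U;\Bs^c]\le U_0+K/\eps$. Therefore
\begin{equation}\label{eq:Es}
\E s(x)\le s_0+K\,\E[U;\Bs^c]+\E[\sigma;\Bs]\le K(s_0+1/\eps).
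\end{equation}
Now $|N|\le Ks(x)$ and $|Q|\le h(s(x))$. Since $h$ is increasing and concave
with $h(0)=0$, Jensen's inequality gives
$\E|Q|\le h(\E s(x))\le Kh(s_0+1/\eps)$. \qed

\subsection{Proof of Corollary~\ref{cor:orders}}

In case (i), condition \eqref{eq:res} holds for any given $A$ with an $s_0$
that does not depend on $\eps$. The upper bounds follow from
Theorem~\ref{thm:main}(ii). For the lower bounds, use Lemma~\ref{lem:cone}(i)
to fix $\eta$ so small that $d(z)\le\eta|z|$ implies $|y|,|p|\ge c|z|$.
Proposition~\ref{prop:collapse} gives $\PR(\Bs)\le s_0^{-2}\le1/4$. By
\eqref{eq:half}, for small $\eps$ the event
$\{x\notin\Bs,\ s(x)\ge c/\eps\ge s_0\}$ has probability at least $1/4$. On
this event, $|N|\ge c/\eps$ and $|Q|\ge h(c/\eps)\ge c\,h(1/\eps)$.

In case (ii), $h(s)=b(s)=s\eps\log(1/\eps)$. We may assume $A\ge1$, and we take
$s_0=2A/\eps$. For $\eps\le1/(2A)$ we have
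$b(s_0)=2A\log(1/\eps)\ge A\log s_0$. Since $s/\log s$ increases for
$s\ge s_0$, condition \eqref{eq:res} holds. Theorem~\ref{thm:main}(ii) gives
$\E|N|=O(1/\eps)$ and $\E|Q|=O(\log(1/\eps))$. Theorem~\ref{thm:lower} then
gives both lower bounds. \qed

\section{Single Bottleneck: Optimality}\label{sec:single}

The constants obtained so far are not explicit. In this section we identify the
leading constant when $\conv\Ss$ has a unique supporting hyperplane at
$\lambda^*$, so that $\Ks$ is the ray through $k^\circ$. We then say that there
is a \emph{single bottleneck}. We use the cost of \cite{MS10},
\[
\cost(x)\defeq\sum_{f}n_f/\mu_f+\sum_e q_e ,
\]
and write $\mathrm{OPT}(\eps)$ for the infimum of its mean over all stationary
regimes of all policies.

\begin{theorem}\label{thm:single}
Consider heavy traffic with a single bottleneck. Let $g$ be a fixed price
function with $b(s)/\log s\to\infty$ and $h(s)/s\to0$, such as $g_\gamma$ with
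$\gamma>2$. Then, under \MW{} in stationarity,
\[
\limsup_{\eps\to0}\frac{\E\cost(x)}{\mathrm{OPT}(\eps)}\le1+\beta(\alpha)
\defeq|k^\circ_\Fs|\;
\frac{\sum_f(\rho_f^*/\mu_f)(k^\circ_f)^{1/\alpha}}
     {\sum_f(\rho_f^*/\mu_f)(k^\circ_f)^{1+1/\alpha}},
\]
and $\beta(\alpha)\to0$ as $\alpha\to0^+$.
\end{theorem}

\begin{proof}
Consider any stationary regime with $\E\ell<\infty$. Then $\E a_f=\rho_f$. The
variable $\xi_f-\rho_f$ is the sum of two martingale increments, one from flow
arrivals and one from the decisions to end a flow. Their mean squares are
$\nu_f/\mu_f^2$ and $\rho_f(1-\mu_f)/\mu_f$, and all such increments are
mutually orthogonal. Put
$\Sigma\defeq\sum_f(k^\circ_f)^2\rho_f^*(2-\mu_f)/\mu_f$. Since
$\Delta\ell=(k^\circ_\Fs)^\top(\xi-\rho)+w-\eps$, the identity
$\E\Delta(\ell^2)=0$ becomes
\begin{equation}\label{eq:kingman}
2\eps\,\E\ell=(1-\eps)\Sigma+\E(w-\eps)^2+2\,\E[\ell w].
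\end{equation}
The coordinates of $k^\circ_\Es$ do not increase along routes, and every queue
lies on a route. Hence $\ell\le|k^\circ_\Fs|\cost(x)$, and \eqref{eq:kingman}
gives $\eps\,\mathrm{OPT}(\eps)\ge(1-\eps)\Sigma/(2|k^\circ_\Fs|)$.

Now consider \MW. Fix a small $\eta$ and put $s_0=\eps^{-1/2}$.
Proposition~\ref{prop:collapse} applies for small $\eps$. Call a state
\emph{typical} if $x\notin\Bs$ and $s=s(x)\ge s_0$. For a typical state,
$|z-tk^\circ|\le\eta s^\alpha$ for some $t\asymp s^\alpha$. Then
\eqref{eq:waste} gives $tw\le K\eta s^\alpha w$, which forces $w=0$ when $\eta$
is small. So
\[
\E[\ell w]\le Ks_0\,\E w+K\,\E[\sigma;\Bs]\le K\sqrt\eps .
\]
Also $\E(w-\eps)^2\le\eps$, so \eqref{eq:kingman} gives
$\eps\,\E\ell\to\Sigma/2$.

In a typical state, $m_f$ is within $K\eta^{\min(1,1/\alpha)}s$ of
$(\rho_f/\mu_f)(tk^\circ_f)^{1/\alpha}$. Therefore
\[
\Big|\cost(x)-\frac{1+\beta(\alpha)}{|k^\circ_\Fs|}\,\ell(x)\Big|
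\le K\eta^{\min(1,1/\alpha)}s+K|q| .
\]
The other states contribute at most $K(s_0+1)$ to the mean of the left side. By
\eqref{eq:Es} and Corollary~\ref{cor:orders}, $\E s\le K/\eps$ and
$\E|Q|=o(1/\eps)$. Letting $\eps\to0$ and then $\eta\to0$, we obtain
$\eps\,\E\cost(x)\to(1+\beta(\alpha))\Sigma/(2|k^\circ_\Fs|)$. This proves the
bound. As $\alpha\to0^+$, both sums defining $\beta(\alpha)$ are dominated by
the types with the largest $k^\circ_f$, so $\beta(\alpha)\to0$.
\end{proof}

\section{Discussion and Future Work}\label{sec:discussion}

In the model of \cite{MS10}, the price function decides where the backlog is
held. As long as its resolution satisfies \eqref{eq:res} with
$s_0=O(1/\eps)$, a steeper price reduces the packet backlog while the number of
flows remains $O(1/\eps)$. The policy needs no virtual queues and uses the same
state information as \textsf{MWUM}-$\alpha$.

Several questions remain. The order $\log(1/\eps)$ is attained here only with
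knowledge of $\eps$. Without that knowledge we reach every exponent $\gamma>2$,
and we do not know whether some rule of the same local form reaches exponent
one. Our constants depend on the network and on $\rho^*$ through a compactness
argument, and explicit values would be useful. The logarithmic lower bound
relies on Poisson packet generation, and need not hold for sources that pace
their packets deterministically. The upper bound relies on deterministic
service and routing, through the cancellation in \eqref{eq:lin}. Random service
and general flow sizes would require further arguments.

\begin{thebibliography}{99}
\small\itemsep=0pt

\bibitem{BM01} T.~Bonald and L.~Massouli\'e. Impact of fairness on Internet
performance. \emph{Proc. ACM SIGMETRICS}, 2001.

\bibitem{CGST86} W.~Cook, A.~M.~H. Gerards, A.~Schrijver and \'E.~Tardos.
Sensitivity theorems in integer linear programming. \emph{Math. Programming}
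34, 1986.

\bibitem{ES12} A.~Eryilmaz and R.~Srikant. Asymptotically tight steady-state
queue length bounds implied by drift conditions. \emph{Queueing Systems} 72,
2012.

\bibitem{ESP05} A.~Eryilmaz, R.~Srikant and J.~R. Perkins. Stable scheduling
policies for fading wireless channels. \emph{IEEE/ACM Trans. Networking} 13,
2005.

\bibitem{GJS12} J.~Ghaderi, T.~Ji and R.~Srikant. Flow-level stability of
wireless networks: separation of congestion control and packet scheduling.
arXiv:1209.5464, 2012.

\bibitem{GLS07} P.~Giaccone, E.~Leonardi and D.~Shah. Throughput region of
finite-buffered networks. \emph{IEEE Trans. Parallel Distrib. Systems} 18,
2007.

\bibitem{Hajek82} B.~Hajek. Hitting-time and occupation-time bounds implied by
drift analysis with applications. \emph{Adv. Appl. Probab.} 14, 1982.

\bibitem{HS90} D.~S. Hochbaum and J.~G. Shanthikumar. Convex separable
optimization is not much harder than linear optimization. \emph{J. ACM} 37,
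1990.

\bibitem{Hoffman52} A.~J. Hoffman. On approximate solutions of systems of
linear inequalities. \emph{J. Res. Nat. Bur. Standards} 49, 1952.

\bibitem{HN11} L.~Huang and M.~J. Neely. Delay reduction via Lagrange
multipliers in stochastic network optimization. \emph{IEEE Trans. Automat.
Control} 56, 2011.

\bibitem{HM19} D.~Hurtado-Lange and S.~T. Maguluri. Heavy-traffic analysis of
queueing systems with no complete resource pooling. arXiv:1904.10096, 2019.

\bibitem{KW04} F.~P. Kelly and R.~J. Williams. Fluid model for a network
operating under a fair bandwidth-sharing policy. \emph{Ann. Appl. Probab.} 14,
2004.

\bibitem{LMS12} L.~B. Le, E.~Modiano and N.~B. Shroff. Optimal control of
wireless networks with finite buffers. \emph{IEEE/ACM Trans. Networking} 20,
2012.

\bibitem{LSS08} X.~Lin, N.~B. Shroff and R.~Srikant. On the connection-level
stability of congestion-controlled communication networks. \emph{IEEE Trans.
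Inform. Theory} 54, 2008.

\bibitem{MT09} S.~Meyn and R.~L. Tweedie. \emph{Markov Chains and Stochastic
Stability}. Second edition, Cambridge University Press, 2009.

\bibitem{MW00} J.~Mo and J.~Walrand. Fair end-to-end window-based congestion
control. \emph{IEEE/ACM Trans. Networking} 8, 2000.

\bibitem{MS10} C.~C. Moallemi and D.~Shah. On the flow-level dynamics of a
packet-switched network. \emph{Proc. ACM SIGMETRICS}, 2010. Theorem numbers
refer to arXiv:1003.0929.

\bibitem{Neely06} M.~J. Neely. Super-fast delay tradeoffs for utility optimal
fair scheduling in wireless networks. \emph{IEEE J. Sel. Areas Commun.} 24,
2006.

\bibitem{STZ10} D.~Shah, J.~N. Tsitsiklis and Y.~Zhong. Qualitative properties
of $\alpha$-weighted scheduling policies. arXiv:1003.5979, 2010.

\bibitem{STZ14} D.~Shah, J.~N. Tsitsiklis and Y.~Zhong. Qualitative properties
of $\alpha$-fair policies in bandwidth-sharing networks. \emph{Ann. Appl.
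Probab.} 24, 2014.

\bibitem{SW12} D.~Shah and D.~Wischik. Switched networks with maximum weight
policies: fluid approximation and multiplicative state space collapse.
\emph{Ann. Appl. Probab.} 22, 2012.

\bibitem{SX17} D.~Shah and Q.~Xie. Centralized congestion control and
scheduling in a datacenter. arXiv:1710.02548, 2017.

\bibitem{SS02} S.~Shakkottai and A.~L. Stolyar. Scheduling for multiple flows
sharing a time-varying channel: the exponential rule. \emph{Amer. Math. Soc.
Transl. Ser.~2} 207, 2002.

\bibitem{Stolyar04} A.~L. Stolyar. MaxWeight scheduling in a generalized
switch: state space collapse and workload minimization in heavy traffic.
\emph{Ann. Appl. Probab.} 14, 2004.

\bibitem{SN15} S.~Supittayapornpong and M.~J. Neely. Achieving
utility-delay-reliability tradeoff in stochastic network optimization with
finite buffers. arXiv:1501.03457, 2015.

\end{thebibliography}

\appendix

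\section{Two Standard Estimates}

The first estimate is a stopped version of Hajek's bound \cite{Hajek82}.

\begin{lemma}\label{lem:hajek}
Let $(F_t)$ be adapted, with $F_0\le a$ and $|F_{t+1}-F_t|\le K_3J_t$, where
$J_t$ is the variable $J$ of slot $t$. Let $\tau\ge1$ be a stopping time with
finite mean. Suppose that the conditional mean of $F_{t+1}-F_t$ is at most
$-c_3<0$ on $\{t<\tau,\ F_t>a\}$. Then
\[
\PR(F_\tau\ge2a)\le Ke^{-ca}\,\E\tau ,
\]
where $c$ and $K$ depend only on $c_3$, $K_3$ and the fixed data.
\end{lemma}

\begin{proof}
For $0<c\le1$, the conditional mean of $e^{c(F_{t+1}-F_t)}$ is always at most
$K$. On $\{t<\tau,\ F_t>a\}$ it is at most $1-cc_3+Kc^2$, which is at most $1$
for small $c$. So before time $\tau$, the drift of $e^{cF_t}$ is at most
$Ke^{ca}$. Summing over $t$ and using Fatou's lemma gives
$\E e^{cF_\tau}\le e^{ca}(1+K\E\tau)$. Markov's inequality completes the proof.
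\end{proof}

The second estimate is a proximity bound, proved by the conformal
decomposition used in \cite{CGST86,HS90}. It uses only the signs of the
gradient. This is why its constant is unaffected by the ratio of the flow and
packet scales.

\begin{lemma}\label{lem:prox}
Let $k\in\Ks$ and $r\ge0$. Let $z$ and $\phi$ be vectors such that
$\phi^\top(\tilde k-k)\ge0$ for all $\tilde k\in\Ks$, and $\phi_i(k_i-z_i)>0$
whenever $|k_i-z_i|>r$. Then $|k-z|\le K(r+d(z))$, where $K$ depends only on
$\Ks$.
\end{lemma}

\begin{proof}
Write $\Ks=\{k:Lk\ge0\}$ for a matrix $L$. Let $\tilde k\in\Ks$ be nearest to
$z$, and put $v=\tilde k-k$. We may assume $v\ne0$. Consider the vectors $e$
for which each entry of $(e,Le)$ is either zero or has the sign of the
corresponding entry of $(v,Lv)$. They form a pointed polyhedral cone, which
belongs to a finite list determined by $L$. By Carath\'eodory's theorem, $v$ is
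a nonnegative combination of at most $|\Fs|+|\Es|$ unit vectors on extreme rays
of this cone. One of the terms, say $te$, has $t\ge c|v|$.

Since the signs of all the terms agree, each entry of $L(k+te)$ lies between
the corresponding entries of $Lk$ and $L\tilde k$. Hence $k+te\in\Ks$, and so
$\phi^\top e\ge0$. The vector $e$ comes from a finite list, so there is
$c_4>0$, depending only on $L$, with $|v_i|\ge t|e_i|\ge c_4|v|$ whenever
$e_i\ne0$.

Suppose that $c_4|v|>r+d(z)$. For each $i$ with $e_i\ne0$, the number
$z_i-k_i=v_i+(z_i-\tilde k_i)$ then has the sign of $e_i$ and exceeds $r$ in
absolute value. Thus $\phi_ie_i<0$ for all such $i$, which contradicts
$\phi^\top e\ge0$. Therefore $|v|\le(r+d(z))/c_4$, and $|k-z|\le|v|+d(z)$ gives
the claim.
\end{proof}

\end{document}
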